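\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}_T}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{RW-Grad: High Dimension Gives Bounded Regret\\ in Mini-Batch Oracle Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Donmez, Raginsky and Singer treat the choice of a mini-batch size as a bandit problem over $N$ unbiased gradient oracles, whose covariance matrices are unknown multiples of one unknown $d\times d$ matrix. Their regret bound grows linearly in $d$. We ask how the dimension really affects this problem, and find that it helps: the minimax regret over $T$ queries is of order $N+\sqrt{NT/d}$. For $T\le Nd$, learning the best oracle therefore costs a constant multiple of trying each oracle once, however close the oracles are. Our algorithm, \emph{RW-Grad}, needs no information about the shared matrix, which may be non-diagonal and arbitrarily ill-conditioned, and it needs only a fourth-moment condition on the noise. The lower bound holds for all estimators, even when the matrix is known. Rules based on the trace of the sample covariance have worst-case regret at least of order $\sqrt{NT}$ in every dimension.
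\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a function $F:\R^d\to\R$ by the recursion $w_{k+1}=w_k-\eta G(w_k)$, where $G(w_k)$ is a random estimate of $\nabla F(w_k)$. Its progress is limited by the mean squared error of that estimate \cite{BCN}. A fixed budget can buy a few accurate gradients or many rough ones, and the best choice depends on the price of accuracy. Donmez, Raginsky and Singer \cite{DRS} study the case where this price is unknown. Their algorithm, EE-Grad, makes $T$ queries to $N$ mini-batch oracles, ranks the oracles by the traces of their sample covariance matrices, and averages all the answers. Its regret, the normalized excess error over the best oracle, is bounded by a multiple of $d\ln T$ that depends on the gaps between the oracles.

For scalar estimators, the reduction to a bandit problem is due to Neufeld et al.\ \cite{NGSS}, who obtain logarithmic gap-dependent regret and the minimax rate $\sqrt{NT}$. Bandit methods have also been used to learn sampling distributions for SGD \cite{SCT,BKL}, and Lee et al.\ \cite{Lee} recently matched the leading error term of an allocation that knows the variances of costly sources. In structured bandits the regret can stay bounded as $T\to\infty$ \cite{BPR,LM}, with bounds that diverge as the gaps close.

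The model of \cite{DRS} has a feature that these analyses do not use. Fidelity changes the size of the noise but not its shape, so every direction in $\R^d$ reflects the same ranking of the oracles. If the shape were known, one query would be worth $d$ scalar queries. But the shape is unknown, and $d$ is typically much larger than $T$. The likelihood theory of proportional covariance matrices \cite{Eriksen} does not cover this regime, in which every statistic invariant under all invertible linear maps is almost surely constant \cite{Hoff}. Can the dimension still be exploited?

In this paper, we show that it can, and that ignorance of the shape costs only a constant factor. The minimax regret is of order
\[
N+\sqrt{NT/d}
\]
for all $d\ge1$ and $T\ge N\ge2$, with no logarithmic factors. To our knowledge, neither the gain of $\sqrt d$ nor a regret bound independent of both the horizon and the gaps was known for this problem. A second tuning of our algorithm replaces the term $d\ln T$ of \cite{DRS} by $(\ln T)/d$. We also prove that trace-based rules cannot gain from the dimension, and that any averaging rule which gains must lose when the shape is not shared. We then apply the upper bound to strongly convex objectives.

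Several ingredients are borrowed. That discarding coordinates can beat every fully invariant procedure goes back to an example of Stein \cite[Section 6.7]{LR}. Lopes et al.\ \cite{LJW} whiten a projection whose dimension is proportional to the sample size, in order to test means. Our confidence widths and their analysis are modeled on MOSS \cite{AB}, and our use of several independent averages is related to robust mean estimation in bandits \cite{BCL}. Bounded regret comes from combining these ideas with a metric that keeps improving, and in which old queries are measured again.

\section{Mini-Batch Oracles with a Shared Noise Shape}
\label{sec:model}

Fix an iterate $w$ and omit it from the notation. There are $N\ge2$ oracles, one for each mini-batch size on a given menu. Each query to oracle $n\in[N]=\{1,\dots,N\}$ returns an independent copy of
\begin{equation}
\nabla F+\sigma_nM^{1/2}Z_n,\qquad \E Z_n=0,\quad \E Z_nZ_n^\top=I_d. \label{eq:model}
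\end{equation}
The gradient, the numbers $\sigma_n>0$, the positive definite \emph{shape} $M$ and the laws of the $Z_n$ are all unknown. In \cite{DRS}, $M$ is diagonal, and a mini-batch of $b$ gradients has $\sigma^2=1/(b\theta)$. The fidelity $\theta$ solves $bC(\theta)+D(b)=B$, where $C$ is an unknown increasing cost, $D$ is the aggregation cost and $B$ is the budget per query. As in the analysis of EE-Grad, we use no relation among the $\sigma_n$.

We assume that, for a known $\nu\ge2$, each $Z=Z_n$ satisfies the \emph{thin-shell condition}
\begin{equation}
\Var\big(\|\Pi Z\|^2\big)\le\nu\rank\Pi\qquad\text{for every orthogonal projection }\Pi. \label{eq:shell}
\end{equation}
This condition is unaffected by invertible linear transformations of the noise, since these only change $Z$ by an orthogonal map. It passes from single gradients to mini-batches by Lemma~\ref{lem:forms}. It holds in the following cases.
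\begin{itemize}
\item If $Z$ has independent coordinates with fourth moments at most $\mu_4$, then
$\Var\|\Pi Z\|^2=2\rank\Pi+\sum_i\Pi_{ii}^2(\E Z_i^4-3)$, so $\nu=\max(2,\mu_4-1)$ works.
\item In \cite{DRS}, each coordinate satisfies $\E e^{\lambda Z_i}\le e^{\lambda^2/2}$, and the coordinates are treated as independent when the Hanson--Wright inequality is applied. Expanding $\E\cosh(\lambda Z_i)$ gives $\mu_4\le3$, so $\nu=2$ works.
\item Klartag and Lehec \cite{KL} proved that $\Var\|X\|^2$ is at most a universal constant times $r$ for every isotropic log-concave $X\in\R^r$. Marginals of log-concave laws are log-concave, so a universal $\nu$ covers all log-concave noise.
\end{itemize}

An algorithm queries oracles $n_1,\dots,n_T$ adaptively, where $T\ge N$, and outputs an estimate $G$. Let $\gamma_T(n)$ be the number of queries to oracle $n$, let $n_*$ minimize $\sigma_n$, and put
\[
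\sigma_*=\sigma_{n_*},\quad \beta=\max_n\sigma_n^2,\quad S=\Tr M,\quad
\Delta_n=\sigma_n^2-\sigma_*^2,\quad \delta_n=\Delta_n/\sigma_n^2\in[0,1).
\]
Averaging $T$ queries to $n_*$ gives error $\sigma_*^2S/T$. We define the \emph{regret} $\Reg$ by
\[
\E\|G-\nabla F\|^2=\Big(\frac{\sigma_*^2}{T}+\frac{\Reg}{T^2}\Big)S.
\]
An \emph{averaging algorithm} outputs the mean of its $T$ answers. The errors of these answers are martingale differences, so its output is unbiased and, as in \cite{NGSS,DRS},
\begin{equation}
\Reg=\E\sum_{t=1}^T\Delta_{n_t}\le\beta\,\E\sum_{t=1}^T\delta_{n_t}. \label{eq:identity}
\end{equation}
Throughout, $C_\nu$ is a constant that depends only on $\nu$ and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm.

\section{The RW-Grad Algorithm}

In this section, we describe RW-Grad, an averaging algorithm named for its repeated whitening of the noise. The motivation is as follows. With $t$ queries one can roughly whiten a block of coordinates of size proportional to $t$, whatever $M$ is. In that block, the squared length of one noise vector measures $\sigma_n^2$ with relative error about $t^{-1/2}$, up to a factor common to all oracles. The mean of $t$ such lengths has relative error about $1/t$. A relative gap $\delta$ should therefore become visible after about $1/\delta$ queries, at constant regret.

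A \emph{probe} of oracle $n$ consists of six queries. We group the answers into three pairs and take the difference of each pair, divided by $\sqrt2$. This gives three independent \emph{differences}, each with mean zero and covariance $\sigma_n^2M$. The algorithm first probes every oracle once and keeps these differences in an \emph{archive}.

It then runs epochs $j=0,\dots,J$, where $J$ is the least integer $j\ge0$ with $2^jN\ge d$. The parameters are $\Lambda=\lceil324(\nu+1)\rceil$ and those in the table.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $p_j$ & $q_j$ & $H_j$ & $h_j$ & $\varepsilon_j$\\
\midrule
$j<J$ & $2^jN$ & $2^jN$ & $2^jN$ & $2^jN$ & $p_j^{-1/4}$\\
$j=J$ & $d$ & $2^JN+\lceil\sqrt{T/d}\,\rceil$ & $T$ & $T/N$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

Epoch $j$ begins with a \emph{pilot} of $\Lambda q_j$ probes of a single oracle $\ell_j$. Write $X_{[p]}$ for the first $p$ coordinates of $X$. The \emph{metric} $W_j$ is the pseudoinverse of the average of $X_{[p_j]}X_{[p_j]}^\top$ over the pilot differences. Within the epoch, the \emph{score} of a difference $X$ is
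\[
Y=X_{[p_j]}^\top W_jX_{[p_j]}.
\]

The pilot is followed by $H_j$ \emph{selection steps}, each of which probes an oracle with the smallest index. To define the index, let $Y^1_{n,0},Y^2_{n,0},Y^3_{n,0}$ be the scores of the archived differences of oracle $n$ in the current metric. If $n$ has been selected $s$ times in this epoch, let $\bar Y^i_{n,s}$ be the mean score of the $i$th differences of those $s$ probes. Then
\begin{equation}
I_n=\max\Big\{(1-\varepsilon_j)\min_{i\le3}Y^i_{n,0},\ \ \big(1-b_j(s)\big)_+\min_{i\le3}\bar Y^i_{n,s}\Big\},
\qquad b_j(s)=\frac{(h_j/s)^{1/4}}{\sqrt{p_js}}. \label{eq:index}
\end{equation}
The second entry of the maximum is zero when $s=0$. The first entry lets an epoch skip an oracle altogether. Without it, trying each oracle in each epoch could already cost $NJ$.

\begin{algorithm}[H]
\caption{RW-Grad}
\begin{algorithmic}[0]
\State \textbf{Input:} $N$, $T$, $d$, $\nu$.
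\State \textbf{Initialization:} Probe every oracle once and archive the differences.
\For{$j=0:J$}
\State If $j=0$, set $\ell_j=1$. Otherwise, let $\ell_j$ be the oracle used in a uniformly random selection step of epoch $j-1$.
\State Probe $\ell_j$ a total of $\Lambda q_j$ times, compute $W_j$, and score the archive again.
\State For $H_j$ steps, probe an oracle that minimizes \eqref{eq:index}.
\EndFor
\State \textbf{Output:} As soon as $T$ queries have been made, halt and return the mean of all answers.
\end{algorithmic}
\end{algorithm}

The algorithm needs no bound on $\beta$ or $S$. Its first $6d$ queries do not depend on $T$.

\section{RW-Grad Performance Guarantees}

In this section, we prove a gap-free bound, which is our main result, and then a gap-dependent one.

\begin{theorem}
\label{thm:main}
Under \eqref{eq:model} and \eqref{eq:shell}, for every positive definite $M$, the output of RW-Grad is unbiased and
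\[
\Reg\le C_\nu\,\beta\,\Big(N+\sqrt{NT/d}\Big).
\]
In particular, $\Reg\le C_\nu\beta N$ whenever $T\le Nd$.
\end{theorem}

\begin{proof}
We first describe a single epoch. We next control the archive, which is not independent of the later metrics. We then bound the costs of the epochs $j<J$, of the last epoch, and of the pilots.

Charge $\delta_n$ for each probe of oracle $n$. Let the algorithm complete all its epochs without halting, which can only increase the total charge. By \eqref{eq:identity}, $\Reg$ is at most $6\beta$ times the expected total charge. Let $\gamma_{j,n}$ be the number of selection steps of epoch $j$ that use oracle $n$, and let
\[
r_j=\E\sum_n\delta_n\gamma_{j,n}.
\]
We draw all probes in advance, independently: the archive, one pilot sample for each pair $(j,\ell)$, and one infinite sequence of selection probes for each pair $(j,n)$. Let $W_{j,\ell}$ be the metric computed from the pilot sample of $(j,\ell)$, so that $W_j=W_{j,\ell_j}$.

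\medskip\noindent\emph{Step 1: a single epoch.}
Let $M_p$ be the leading $p\times p$ block of $M$. Call a $p\times p$ metric $W$ \emph{good} if $A=M_p^{1/2}WM_p^{1/2}$ satisfies $0<\|A\|\le4\Tr A/p$. By Lemma~\ref{lem:forms}, in a fixed good metric the score $Y$ of a difference from oracle $n$ satisfies
\begin{equation}
a_n:=\E Y=\sigma_n^2\Tr A,\qquad \Var(Y/a_n)\le4\nu/p. \label{eq:score}
\end{equation}
In particular, $a_{n_*}=(1-\delta_n)a_n$ exactly, although the whitening is only approximate. Let $\mathcal G_j$ be the event that $W_j$ is good. Since $\ell_j$ is independent of the pilot samples of epoch $j$, Lemma~\ref{lem:pilot} gives
\begin{equation}
\Pr(\mathcal G_j^c)\le2e^{-q_j}+1/(p_jq_j). \label{eq:bad}
\end{equation}

On $\mathcal G_j$, let a lowercase $y$ denote a score of oracle $n$ divided by $a_n$. Define
\begin{align*}
\mathcal A_j&=\{(1-\varepsilon_j)\min_i y^i_{n_*,0}\le1\},\\
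\mathcal B_{j,n}&=\{(1-\varepsilon_j)\min_i y^i_{n,0}\le1-\delta_n/2\},\\
\xi_j&=\min_i\ \sup_{s\ge1}\big(\bar y^i_{n_*,s}-1-b_j(s)\big)_+,\\
\Gamma_{j,n}&=\#\{s\ge1:\ b_j(s)>\delta_n/4\ \text{ or }\ \min_i\bar y^i_{n,s}\le1-\delta_n/4\}.
\end{align*}
Lemma~\ref{lem:epoch} shows that, for $\delta_n>0$,
\begin{equation}
\gamma_{j,n}\le\mathbf 1_{\mathcal B_{j,n}}+\Gamma_{j,n}\qquad\text{on }\mathcal G_j\cap\mathcal A_j\cap\{\xi_j\le\delta_n/2\}. \label{eq:count}
\end{equation}
It also shows that, given a good $W_j$ and with $u_j=(p_jh_j)^{-1/2}$,
\begin{equation}
\Pr(\xi_j>u)\le C_\nu(u_j/u)^2\quad(u>0),\qquad
\E\Gamma_{j,n}\le C_\nu h_j(u_j/\delta_n)^{4/3}\quad(\delta_n\ge u_j). \label{eq:tails}
\end{equation}

\medskip\noindent\emph{Step 2: the archive.}
Let $j<J$. The metric $W_j$ is one of the $N$ matrices $W_{j,\ell}$, each of which is independent of the archive. We take a union bound over $\ell$. If $\mathcal A_j$ fails, all three $y^i_{n_*,0}$ exceed $1+\varepsilon_j$. Chebyshev's inequality and \eqref{eq:score} therefore give
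\begin{equation}
\Pr(\mathcal G_j\cap\mathcal A_j^c)\le N\Big(\frac{4\nu}{p_j\varepsilon_j^2}\Big)^3\le C_\nu Np_j^{-3/2}. \label{eq:A}
\end{equation}
If $\delta_n\ge4\varepsilon_j$, then $\mathcal B_{j,n}$ forces some $y^i_{n,0}\le1-\delta_n/4$. The same union bound gives
\[
\Pr(\mathcal G_j\cap\mathcal B_{j,n})\le\frac{C_\nu N}{p_j\delta_n^2}=\frac{C_\nu2^{-j}}{\delta_n^2}.
\]
A probability is at most its square root, so in this case $\delta_n\Pr(\mathcal G_j\cap\mathcal B_{j,n})\le C_\nu2^{-j/2}$. In the other case, $\delta_n<4\varepsilon_j\le4\cdot2^{-j/4}$. Hence, for every $n$,
\begin{equation}
\delta_n\Pr(\mathcal G_j\cap\mathcal B_{j,n})\le C_\nu2^{-j/4}. \label{eq:B}
\end{equation}

\medskip\noindent\emph{Step 3: the epochs $j<J$.}
Here $H_j=h_j=p_j$ and $u_j=1/p_j$. Outside $\mathcal G_j\cap\mathcal A_j$, the selection steps cost at most $p_j$ in total. If $p_j\delta_n<1$, oracle $n$ costs at most $p_j\delta_n$. If $p_j\delta_n\ge1$, then \eqref{eq:count}, \eqref{eq:tails} and \eqref{eq:B} give
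\begin{align*}
\delta_n\E\big[\gamma_{j,n}\mathbf 1_{\mathcal G_j\cap\mathcal A_j}\big]
&\le C_\nu\Big(2^{-j/4}+p_j\delta_n(p_j\delta_n)^{-2}+p_j\delta_n(p_j\delta_n)^{-4/3}\Big)\\
&\le C_\nu\Big(2^{-j/4}+(p_j\delta_n)^{-1/3}\Big),
\end{align*}
where the middle term in the first line accounts for the event $\xi_j>\delta_n/2$. Together with \eqref{eq:bad} and \eqref{eq:A}, this yields
\[
r_j\le C_\nu\Big(p_j^{-1}+Np_j^{-1/2}+N2^{-j/4}+\sum_{n:\delta_n>0}\min\big\{p_j\delta_n,(p_j\delta_n)^{-1/3}\big\}\Big).
\]
Since $p_j$ doubles with $j$, the sum over $j$ of the minimum is bounded by two geometric series whose largest terms are at most $1$. This bound does not depend on $\delta_n$. Therefore
\begin{equation}
\sum_{j<J}r_j\le C_\nu N. \label{eq:early}
\end{equation}

\medskip\noindent\emph{Step 4: the last epoch.}
Now $\varepsilon_J=1$, so $\mathcal A_J$ always holds. Also $Tu_J=Nh_Ju_J=\sqrt{NT/d}$. On $\mathcal G_J$, we separate the oracles with $\delta_n\le\max(u_J,2\xi_J)$ from the others and apply \eqref{eq:count} to obtain
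\[
\sum_n\delta_n\gamma_{J,n}\le T(u_J+2\xi_J)+\sum_{n:\delta_n>u_J}\delta_n(1+\Gamma_{J,n}).
\]
Given a good metric, \eqref{eq:tails} implies that $\E\xi_J\le C_\nu u_J$, and that $\delta_n\E\Gamma_{J,n}\le C_\nu h_Ju_J$ when $\delta_n>u_J$.

To handle $\mathcal G_J^c$, put $x=\sqrt{T/d}$. Since $q_J\ge d+x$, \eqref{eq:bad} gives
\[
T\Pr(\mathcal G_J^c)\le2(de^{-d})(x^2e^{-x})+x\le2+x.
\]
Consequently,
\begin{equation}
r_J\le C_\nu\big(N+\sqrt{NT/d}\big). \label{eq:last}
\end{equation}

\medskip\noindent\emph{Step 5: the pilots.}
For $j\ge1$, the choice of $\ell_j$ gives $\E\delta_{\ell_j}=r_{j-1}/(2^{j-1}N)$. The expected charge of all pilots is thus
\[
\Lambda\sum_{j\le J}q_j\E\delta_{\ell_j}\le\Lambda\Big(N+2\sum_{j<J}r_j+\big\lceil\sqrt{T/d}\,\big\rceil\Big).
\]
The archive costs at most $N$. Adding these charges to \eqref{eq:early} and \eqref{eq:last} completes the proof.
\end{proof}

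For a direct comparison with EE-Grad, we now add its sub-Gaussian assumption, in a form that does not require independent coordinates.

\begin{theorem}
\label{thm:gap}
Assume in addition that $\E e^{u^\top Z_n}\le e^{\|u\|^2/2}$ for all $u$ and $n$, and that $n_*$ is unique. Run the last epoch of RW-Grad with $q_J=2^JN+\lceil\ln T\rceil$ and $b_J(s)=8\sqrt{\ln T/(ds)}$. Then
\[
\Reg\le C_\nu\Big(\beta N+\frac{\beta^2\ln T}{d}\sum_{n\ne n_*}\frac1{\Delta_n}\Big).
\]
\end{theorem}

\begin{proof}
The assumption passes to the whitened differences $Z$. Let $A\succeq0$ be nonzero, and let $g$ be an independent standard Gaussian vector. For $0\le\lambda\le1/(4\|A\|)$, the usual Gaussian linearization gives
\[
\E e^{\lambda Z^\top AZ}=\E e^{\sqrt{2\lambda}\,g^\top A^{1/2}Z}\le\det(I-2\lambda A)^{-1/2}\le e^{\lambda\Tr A+2\lambda^2\|A\|\Tr A}.
\]
Let $\bar y_s$ be the mean of $s$ independent copies of $Z^\top AZ/\Tr A$. Taking $\lambda=z/(4\|A\|)$ yields
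\begin{equation}
\Pr(\bar y_s\ge1+z)\le\exp\Big(-\frac{sz^2\Tr A}{8\|A\|}\Big),\qquad0\le z\le1. \label{eq:chernoff}
\end{equation}

Use \eqref{eq:chernoff} with $A=I$ and $z=1$ in place of Chebyshev's inequality in the proof of Lemma~\ref{lem:pilot}. This gives $\Pr(\mathcal G_J^c)\le3e^{-q_J}\le3/T$. In a good metric, \eqref{eq:chernoff} gives $\Pr(\bar y^1_{n_*,s}\ge1+b_J(s))\le T^{-2}$ whenever $b_J(s)<1$. When $b_J(s)\ge1$, the index is zero. So with probability at least $1-4/T$, the metric is good and $I_{n_*}\le a_{n_*}$ throughout the last epoch.

On this event, Lemma~\ref{lem:epoch}(a) gives $\gamma_{J,n}\le1+\Gamma_{J,n}$. By the definition of $b_J$ and Lemma~\ref{lem:means}(b), $\E\Gamma_{J,n}\le C_\nu\ln T/(d\delta_n^2)$. Hence
\[
r_J\le4+N+C_\nu\frac{\ln T}{d}\sum_{n\ne n_*}\frac1{\delta_n}.
\]
The archive and the earlier epochs, including their pilots, still cost at most $C_\nu N$. The last pilot costs at most $C_\nu N(1+\ln T/d)$. For $J\ge1$ this follows from Step 5, \eqref{eq:early} and $2^JN\ge d$; for $J=0$ it follows from $d\le N$. It remains to use $N\le2\sum_{n\ne n_*}1/\delta_n$ and $1/\delta_n\le\beta/\Delta_n$.
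\end{proof}

In \cite[Theorem 1]{DRS}, the coefficient of $\ln T$ equals $(4\alpha/c)\,d\,(P/S)^2\beta^2\sum_{n\ne n_*}1/\Delta_n$. There $\alpha>2$, $c$ is a universal constant, and the algorithm is given $\beta$ and a bound $P\ge S$. Theorem~\ref{thm:gap} reduces this coefficient by a factor of order $d^2(P/S)^2$ and needs neither input.

\section{Limits on Oracle Selection}

In this section, we show that Theorem~\ref{thm:main} is optimal up to its constant. Call an averaging algorithm \emph{trace-based} if its choices depend on the answers only through the present and past traces of the oracles' sample covariance matrices. EE-Grad is trace-based for every choice of its parameters.

\begin{theorem}
\label{thm:lower}
Let $T\ge N\ge2$, $d\ge1$ and $\beta>0$. Consider Gaussian instances with $\max_n\sigma_n^2=\beta$ and $\sigma_*^2\ge3\beta/5$.
\begin{enumerate}
\item[(a)] For every shape $M$ and every algorithm, which may know $M$ and output any estimate, some such instance with shape $M$ has $\Reg\ge\beta(N+\sqrt{NT/d})/40$.
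\item[(b)] For every trace-based algorithm, some such instance with a diagonal shape has $\Reg\ge\beta\sqrt{NT}/12$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first count suboptimal queries, adapting the argument of \cite{ACFS}, and then convert the count into estimation error.

Draw the gradient from any fixed prior. Let $\mathbb P_0$ be the law of the experiment when all $\sigma_n^2=\beta$. For $0<\delta\le1/2$, let $\mathbb P_i$ be its law when $\sigma_i^2$ is lowered to $(1-\delta)\beta$. Put $\rho_i=\delta\,\E_i[T-\gamma_T(i)]$.

Let $t_i$ be the number of queries before the first query to $i$, with $t_i=T$ if there is none. It has the same law under $\mathbb P_0$ and $\mathbb P_i$, and $\sum_it_i\ge N(N-1)/2$ always. So for $\delta=2/5$, some $i$ has $\rho_i\ge(N-1)/5\ge N/10$.

Next, in dimension $d$,
\begin{equation}
\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu,(1-\delta)\Sigma)\big)=\frac d2\Big(\frac{\delta}{1-\delta}+\ln(1-\delta)\Big)\le d\delta^2. \label{eq:KL}
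\end{equation}
Take $\delta=\sqrt{N/(8dT)}<2/5$, and choose $i$ with $\E_0\gamma_T(i)\le T/N$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le1/8$, and Pinsker's inequality gives $\E_i\gamma_T(i)\le T/N+T/4\le3T/4$. Therefore
\begin{equation}
\rho_i\ge\frac{\sqrt{NT/d}}{8\sqrt2}>\frac{\sqrt{NT/d}}{12}. \label{eq:rho}
\end{equation}
One of the two choices of $\delta$ thus yields an $i$ with $\rho_i\ge\rho:=(N+\sqrt{NT/d})/22$.

For (a), use the prior $\mathcal N(0,\tau^2M)$ with $\beta\tau^{-2}=\rho/12$, and take this $\delta$ and $i$. Under $\mathbb P_i$, the posterior covariance of the gradient is $M/(\tau^{-2}+\sum_t\sigma_{n_t}^{-2})$, and $\E_i\sum_t\sigma_{n_t}^{-2}=(T-\rho_i)/\sigma_*^2$. By Jensen's inequality, every estimate has Bayes risk at least
\[
\frac{\sigma_*^2S}{T-\rho_i+\sigma_*^2\tau^{-2}}\ge\frac{\sigma_*^2S}{T-11\rho/12}\ge\sigma_*^2S\Big(\frac1T+\frac{11\rho}{12T^2}\Big).
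\]
Some value of the gradient has at least this risk. Since $\sigma_*^2\ge3\beta/5$, part (a) follows.

For (b), fix the gradient and let $M=\diag(1,\epsilon,\dots,\epsilon)$. By Helmert's transformation, the successive traces for oracle $n$ are the running means of independent copies of $\sigma_n^2(\chi_1^2+\epsilon\chi_{d-1}^2)$. As $\epsilon\to0$, this law converges in total variation to that of $\sigma_n^2\chi_1^2$, because translation is continuous in $L^1$. At most $NT$ such variables are involved. The law of the choices therefore converges to their law in the one-dimensional problem. For small $\epsilon$, \eqref{eq:rho} with $d=1$ and \eqref{eq:identity} give $\Reg=\beta\rho_i\ge\beta\sqrt{NT}/12$.
\end{proof}

These instances arise from actual cost functions. For the menu $1,2,4,\dots,2^{N-1}$, the required fidelities $1/(2^{n-1}\sigma_n^2)$ decrease strictly in $n$, because all ratios of variances are below $2$. The budget per gradient also decreases strictly, so an increasing $C$ interpolates them.

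Some condition such as \eqref{eq:shell} is needed for averaging algorithms. Let $Z$ be one standard Gaussian variable times a vector of independent random signs. Its coordinates are Gaussian and uncorrelated. Yet even with the gradient known, a query reveals only $\sigma_n^2\chi_1^2$ and uninformative signs, so \eqref{eq:rho} applies with $d=1$.

One might hope to gain when the shape is shared while keeping regret of order $\sqrt{NT}$ when it is not. The next result rules this out. It is a tradeoff of the kind found by Lattimore \cite{Lat} for bandits that favor one arm.

\begin{theorem}
\label{thm:hedge}
Suppose that an averaging algorithm has $\Reg\le R$ on all Gaussian instances of \eqref{eq:model} with $\beta=1$, where $N-1\le R\le(N-1)\sqrt T/8$. Then there are unbiased Gaussian oracles with diagonal covariance matrices $\Sigma_n$, each of trace at most $1$, for which
\[
\E\sum_{t=1}^T\Big(\Tr\Sigma_{n_t}-\min_n\Tr\Sigma_n\Big)\ge\frac{(N-1)T}{256R}.
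\]
\end{theorem}

\begin{proof}
Choose a diagonal shape with $\Tr M=1$ and $M_{11}\ge3/4$, and let $\delta=(N-1)/(32R)$. Set $\sigma_1^2=1-\delta$, and $\sigma_n^2=1$ for $n\ne1$. By \eqref{eq:identity}, some $i\ne1$ has
\[
\E\gamma_T(i)\le\frac{R}{(N-1)\delta}=\frac1{32\delta^2}\le\frac T2.
\]
Multiply the variance of the first coordinate of oracle $i$ by $1-2\delta$. Its trace becomes at most $1-3\delta/2$, so it is now the best oracle by a margin of at least $\delta/2$. By \eqref{eq:KL} in dimension one, the divergence from the old experiment to the new one is at most $1/8$. In the new one, Pinsker's inequality shows that at least $T/4$ queries go to other oracles in expectation. They cost at least $\delta T/8$.
\end{proof}

\section{SGD with RW-Grad on Strongly Convex Objectives}

In this section, we insert Theorem~\ref{thm:main} into the descent argument of \cite{BCN,DRS}. Let $F$ be $m$-strongly convex with an $L$-Lipschitz gradient and minimum value $F_*$. Suppose that \eqref{eq:model} and \eqref{eq:shell} hold at every iterate, with fixed $\sigma_n$ and with a shape satisfying $S(w)\le\|\nabla F(w)\|^2$. The example in \cite{DRS} has equality. The contraction factor obtained there for the best oracle is
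\[
\tau^{\mathrm o}=1-2m\eta+mL\eta^2(1+\sigma_*^2/T).
\]

\begin{theorem}
Let $O_T=C_\nu\beta(N+\sqrt{NT/d})/T^2$, with the constant of Theorem~\ref{thm:main}, and let $0<\eta<2/[L(1+\sigma_*^2/T+O_T)]$. If each gradient is computed by a new run of RW-Grad, then
\[
\E F(w_{k+1})-F_*\le\big(\tau^{\mathrm o}+mL\eta^2O_T\big)^k\big(F(w_1)-F_*\big),
\]
and the contraction factor is less than $1$.
\end{theorem}

\begin{proof}
Smoothness, unbiasedness and Theorem~\ref{thm:main} give
\[
\E[F(w_{k+1})\mid w_k]\le F(w_k)-\eta\Big(1-\frac{L\eta}2\big(1+\sigma_*^2/T+O_T\big)\Big)\|\nabla F(w_k)\|^2.
\]
The expression in the large parentheses is positive. Apply $\|\nabla F(w_k)\|^2\ge2m(F(w_k)-F_*)$, take expectations, and iterate.
\end{proof}

Here $O_T$ does not depend on the iterate. For a fixed $P$, the corresponding term in \cite{DRS} contains $(P/S(w_k))^2$, which diverges as the iterates approach the minimizer.

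\section{Discussion}

We determined, up to a constant, the minimax cost of choosing among gradient oracles that share an unknown noise shape. It decreases with the dimension until it reaches the cost of trying each oracle once. This happens at $d\asymp T/N$, and the bound persists when $d$ is far too large for the shape to be estimated.

The result has three limitations. The constants are large and have not been optimized, and we report no experiments. The shared shape is a substantive assumption, and Theorem~\ref{thm:hedge} shows that averaging algorithms cannot exploit it for free. Finally, the lower bound concerns unrestricted variances or a geometric menu of mini-batch sizes. On a menu of consecutive sizes, monotonicity of the cost links neighboring oracles. Our upper bounds still hold there, but we do not claim that their dependence on $N$ is optimal.

\appendix

\section{Variance of a Quadratic Form}

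\begin{lemma}
\label{lem:forms}
Let $Z$ be centered and isotropic and satisfy \eqref{eq:shell}.
\begin{enumerate}
\item[(a)] If $Z^1,\dots,Z^s$ are independent copies of $Z$, then $s^{-1/2}\sum_iZ^i$ satisfies \eqref{eq:shell}. So does $OZ$, for any matrix $O$ with orthonormal rows.
\item[(b)] For every $A\succeq0$, we have $\Var(Z^\top AZ)\le\nu\|A\|\Tr A$.
\item[(c)] If $X$ is a difference from oracle $n$, then $\tilde Z=M_p^{-1/2}X_{[p]}/\sigma_n$ is centered and isotropic and satisfies \eqref{eq:shell}. In a fixed good metric, the score of $X$ satisfies \eqref{eq:score}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r=\rank\Pi$. The variables $\|\Pi Z^i\|^2$ and $(Z^i)^\top\Pi Z^{i'}$, $i<i'$, are pairwise uncorrelated, and each of the latter has variance $r$. Thus
\[
\Var\Big\|\Pi s^{-1/2}\sum_iZ^i\Big\|^2=\frac{\Var\|\Pi Z\|^2}{s}+\frac{2r(s-1)}s\le\nu r.
\]
For the second claim, $O^\top\Pi O$ is an orthogonal projection of rank $r$.

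(b) Write $A=\int_0^{\|A\|}\Pi_t\,dt$, where $\Pi_t$ projects onto the eigenspaces with eigenvalue above $t$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\sqrt{\Var(Z^\top AZ)}\le\int_0^{\|A\|}\sqrt{\nu\rank\Pi_t}\,dt\le\sqrt{\nu\|A\|\Tr A}.
\]

(c) Apply (a) with $s=2$ and $O=M_p^{-1/2}[\,I_p\ \ 0\,]M^{1/2}$. The score equals $\sigma_n^2\tilde Z^\top A\tilde Z$ with $A=M_p^{1/2}WM_p^{1/2}$, so \eqref{eq:score} follows from (b).
\end{proof}

\section{Quality of the Pilot Metric}

We use the following result of Oliveira \cite[Theorem 1.1]{Oli}. Let $\hat\Sigma$ be the average of $s$ independent copies of $ZZ^\top$, where $Z\in\R^p$ is isotropic and $\E(u^\top Z)^4\le\kappa$ for all unit vectors $u$. For $q\ge1$, with probability at least $1-2e^{-q}$,
\[
\lambda_{\min}(\hat\Sigma)\ge1-9\sqrt{\kappa(p+2q)/s}.
\]

\begin{lemma}
\label{lem:pilot}
Let $q\ge p$. The $p\times p$ metric computed from $\Lambda q$ probes of any fixed oracle $\ell$ is good with probability at least $1-2e^{-q}-1/(pq)$.
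\end{lemma}

\begin{proof}
Let $\hat\Sigma$ be the average of $\tilde Z\tilde Z^\top$ over the $s=3\Lambda q$ pilot differences. For projections of rank one, \eqref{eq:shell} allows $\kappa=\nu+1$. By the choice of $\Lambda$, we have $\hat\Sigma\succeq I/2$ with probability at least $1-2e^{-q}$. Chebyshev's inequality gives
\[
\Pr(\Tr\hat\Sigma>2p)\le\frac{\nu}{sp}\le\frac1{pq}.
\]
Suppose that $\hat\Sigma\succeq I/2$ and $\Tr\hat\Sigma\le2p$. Then $A=\sigma_\ell^{-2}\hat\Sigma^{-1}$, where $\|\hat\Sigma^{-1}\|\le2$ and $\Tr\hat\Sigma^{-1}\ge p^2/\Tr\hat\Sigma\ge p/2$. Hence the metric is good.
\end{proof}

\section{Deviations of Running Means}

Part (b) below is a quantitative form of the Hsu--Robbins theorem \cite{HR}. We prove it by the stopping argument of \cite{HJ}.

\begin{lemma}
\label{lem:means}
Let $y_1,y_2,\dots$ be i.i.d.\ with mean $1$ and variance at most $v=4\nu/p$, and let $\bar y_s$ be their running mean. Let $h,u>0$ and $b(s)=(h/s)^{1/4}/\sqrt{ps}$. Then
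\begin{enumerate}
\item[(a)] $\Pr\big(\bar y_s\ge1+b(s)+u\text{ for some }s\ge1\big)\le C_\nu(phu^2)^{-1/3}$;
\item[(b)] $\sum_{s\ge1}\Pr(\bar y_s\le1-u)\le27v/u^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t\in\{2,4,8,\dots\}$. Since $b$ decreases, a crossing at $s\in[t/2,t)$ implies $\sum_{i\le s}(y_i-1)\ge t(b(t)+u)/2$. By Kolmogorov's inequality, the probability of a crossing in this range is at most
\[
\frac{16\nu}{pt(b(t)+u)^2}\le16\nu\min\Big\{\sqrt{t/h},\ \frac1{ptu^2}\Big\}.
\]
As functions of a real variable $t$, the two entries of the minimum meet at the value $(phu^2)^{-1/3}$. Summing the geometric series on either side proves (a).

(b) Let $\zeta_i=1-y_i$. Suppose that $\sum_{i\le s}\zeta_i\ge su$ and that no term exceeds $su/3$. When the partial sum first reaches $su/3$, it is below $2su/3$, so the remaining terms add up to more than $su/3$. Apply Kolmogorov's inequality to the first passage, and Chebyshev's inequality to the remaining terms conditionally on it. This gives
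\[
\Pr(\bar y_s\le1-u)\le s\Pr(3\zeta_1/u>s)+\min\Big\{1,\frac{9v}{su^2}\Big\}^2.
\]
Summed over $s$, the first term is at most $\E(3\zeta_1/u)^2\le9v/u^2$. The sum of the second is at most its integral over $s>0$, which equals $18v/u^2$.
\end{proof}

\section{Selection Counts Within an Epoch}

\begin{lemma}
\label{lem:epoch}
Condition on the history through the pilot of epoch $j$. Suppose that $W_j$ is good and that $\delta_n>0$.
\begin{enumerate}
\item[(a)] For any nonnegative widths $b_j(s)$, if $I_{n_*}\le(1+\delta_n/2)a_{n_*}$ throughout the epoch, then $\gamma_{j,n}\le\mathbf 1_{\mathcal B_{j,n}}+\Gamma_{j,n}$.
\item[(b)] For the widths in \eqref{eq:index}, the bounds \eqref{eq:count} and \eqref{eq:tails} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Whenever $n$ is selected,
\[
I_n\le I_{n_*}\le(1+\delta_n/2)(1-\delta_n)a_n\le(1-\delta_n/2)a_n.
\]
The first selection therefore requires $\mathcal B_{j,n}$. If some $s\ge1$ is not counted by $\Gamma_{j,n}$, then after $s$ selections
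\[
I_n>(1-\delta_n/4)^2a_n>(1-\delta_n/2)a_n,
\]
so $n$ is not selected again. Each selection after the first thus corresponds to a distinct $s$ counted by $\Gamma_{j,n}$.

(b) On $\mathcal A_j$, the first entry of $I_{n_*}$ is at most $a_{n_*}$. The second entry is at most
\[
(1-b_j(s))_+(1+b_j(s)+\xi_j)\,a_{n_*}\le(1+\xi_j)\,a_{n_*}.
\]
Hence (a) implies \eqref{eq:count}.

The selection probes are independent of the history, so the three sequences of scores of $n_*$ are conditionally independent. Lemma~\ref{lem:means}(a) gives
\[
\Pr(\xi_j>u)\le\big(C_\nu(p_jh_ju^2)^{-1/3}\big)^3,
\]
which is the first bound in \eqref{eq:tails}.

Finally, $b_j(s)=u_j(h_j/s)^{3/4}$, so at most $h_j(4u_j/\delta_n)^{4/3}$ positive integers $s$ satisfy $b_j(s)>\delta_n/4$. By Lemma~\ref{lem:means}(b), applied to each of the three sequences of oracle $n$, the other condition in $\Gamma_{j,n}$ contributes at most $C_\nu/(p_j\delta_n^2)=C_\nu h_j(u_j/\delta_n)^2$ in expectation. For $\delta_n\ge u_j$, the sum of the two contributions is at most $C_\nu h_j(u_j/\delta_n)^{4/3}$.
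\end{proof}

\end{document}
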